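# Junction Angles Determine How Well Time Use Can Be Estimated from Nearest-Entity GPS Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polygon-network activity spaces are estimated by replacing each GPS record with the label of its nearest building or road segment. The error bound for the resulting time-use estimator contains a misclassification term that more data do not reduce. We determine when a method based on these labels can remove it. We assume that two entities share at most one point and that trajectories have bounded speed and do not linger at junctions. There are $m$ evenly spaced records per day, with Gaussian errors of small scale $\sigma$, and at most $\exp(c/\sigma^2)$ records in total. The minimax error for the time spent in an entity during one day is then of order $1/m$ plus one of three terms: $(\sigma^2/m)^{1/3}$, $(\sigma^2\log(2+m\sigma)/m)^{1/3}$ or $\sigma$. An explicit inequality between the angles at the entity's junctions decides which. The last case arises, for example, when a single road meets a straight wall obliquely. In that case the published estimator of mean time use is minimax rate-optimal among all label-based estimators. One extra bit per record gives the fastest of the three rates on every such map.

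**Keywords:** GPS data, GIS, human mobility, coarse data, minimax lower bounds.

## 1. Introduction

This article studies what can be learned about a person's use of time once GPS coordinates have been replaced by names of places and roads. An activity space describes where an individual spends the day (Golledge and Stimson, 1997). Statistical methods for estimating it from GPS records include density ranking (Chen and Dobra, 2020) and time-weighted kernel estimators (Wu et al., 2025).

Wu, Chen and Dobra (2026a) describe activity spaces through the polygons and road segments of a map, which they call entities. They label each record by its nearest entity and estimate time use by a weighted count of labels. Their Theorem 3.1 bounds the error by terms for misclassification, boundary crossings and daily variation, and Wu, Chen and Dobra (2026b) give a finite-sample bound. In our setting these terms have orders $\sigma$, $1/m$ and $n^{-1/2}$, where $n$ is the number of days. The first is an error floor.

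These are upper bounds for one estimator. They leave open whether the floor comes from the way the labels are counted or from the labels themselves. The distinction matters because the estimated activity spaces and daily action vectors of that framework are also built from labels.

The closest work outside human mobility concerns estimation of a Gaussian mean when only the cell containing each observation is reported (Fotakis et al., 2021). Kalavasis et al. (2026) show that, for convex cells, the mean is identifiable unless the cells are slabs in a common direction. That result does not settle our question. The cell of a building is usually not convex near a road, and a junction may have only two cells. Moreover, we need the entity that contains a moving point, and this can be identifiable when the point is not.

In this paper, we show that the answer depends on the angles at which entities meet. Under the assumptions of Section 2, junctions fall into three classes, and we find the minimax rate of daily time use for each. At an *ambiguous* junction, two trajectories with different time use generate essentially the same labels, so the floor cannot be removed. At a *regular* junction, labels attain the classical cube-root rate of pointwise Lipschitz regression (Stone, 1980). A road perpendicular to a wall lies on the border between these classes and incurs a logarithmic penalty. Our lower bounds use the standard two-point and mixture methods (Ingster and Suslina, 2003; Tsybakov, 2009).

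Section 2 sets out the model and classifies junctions. Section 3 states the rates and describes an estimator that attains them. Section 4 discusses limitations. The proofs are in the Supplementary Material.

## 2. Our modeling framework

### 2.1. Polygon-network space and its junctions

Let $\mathcal E$ be a finite set of entities in the plane, with union $E$.

**Assumption 2.1.** Each entity is a closed simple polygon or a closed line segment. Two entities share at most one point, and a segment meets other entities only at its endpoints.

A *junction* is a point that lies in two or more entities, and $J$ denotes the set of junctions. Near $z\in J$, each entity $f\ni z$ coincides with $z+K_f^z$, where $K_f^z$ is a closed sector with apex at the origin. A road gives a sector of angle zero. Consecutive sectors are separated by *gaps* of positive angle.

The *label* of a point is its nearest entity. When the nearest point of $E$ is a junction $z$, we choose the entity whose sector makes the smallest angle with the point as seen from $z$. This convention matters only beside a gap larger than $\pi$. Other ties follow any fixed rule. Near $z$, the points labeled $f$ form $z+V_f^z$, where the *cell* $V_f^z$ is $K_f^z$ widened by half of the gap on each side.

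**Definition 2.1.** A junction of three or more entities is *regular*. At a junction of exactly two entities, let $\beta\le\beta'$ be the sector angles, let $g$ be the smaller gap, and put
$$\Delta=\beta'-\beta-2g .$$
The junction is *regular* if $\Delta<0$, *critical* if $\Delta=0$, and *ambiguous* if $\Delta>0$. An entity takes the worst class among its junctions, in this order.

| Junction | $\Delta$ | Class |
|---|---|---|
| Two roads | $-2g$ | regular |
| Road perpendicular to a straight wall | $0$ | critical |
| Road at angle $\theta>0$ to the normal of a straight wall | $2\theta$ | ambiguous |
| Road at the corner of a rectangle | $\pi/2-2g$ | ambiguous exactly when $g<\pi/4$ |

*Table 1. Common junctions of two entities.*

### 2.2. Latent trajectories and labels

A day is the interval $[0,1]$. We choose the unit of length so that the speed limit is one.

**Assumption 2.2.** Each daily trajectory belongs to the class $\mathcal S_M$ of $1$-Lipschitz maps $S:[0,1]\to E$ with
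$$\operatorname{Leb}\{t:\operatorname{dist}(S(t),J)\le\delta\}\le M\delta\qquad\text{for all }\delta>0. \tag{1}$$

Condition (1) is a margin condition in the sense of Mammen and Tsybakov (1999). It prevents the individual from resting arbitrarily close to a junction.

The trajectories $S_1,\dots,S_n$ are i.i.d. from a law $P$ on $\mathcal S_M$. At the times $t_j=j/(m+1)$, $j=1,\dots,m$, the device records $S_i(t_j)+\varepsilon_{i,j}$. Given the trajectories, the errors are independent, and $\varepsilon_{i,j}\sim\mathsf N_2(0,\sigma_f^2I_2)$ when $S_i(t_j)\in f$. At a junction, any one of the adjoining variances applies. We write $\sigma_f=\lambda_f\sigma$ with fixed $\lambda_f\in(0,1]$, and $E_{i,j}$ for the label of the record.

Fix an entity $e$ that contains a junction. The targets are
$$\tau_e(S)=\operatorname{Leb}\{t:S(t)\in e\},\qquad T_e=\mathsf E_P\,\tau_e(S).$$
A *label-based* estimator is any function of the labels. It may depend on the map, the timestamps and the noise levels. Define
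$$R^{\rm day}=\inf_{\hat\tau}\sup_{S\in\mathcal S_M}\mathsf E|\hat\tau-\tau_e(S)|,\qquad R^{\rm mean}=\inf_{\hat T}\sup_P\mathsf E|\hat T-T_e|,$$
where the infima run over label-based estimators using one day and $n$ days, respectively.

The estimator of Wu, Chen and Dobra (2026a) is
$$\widehat T_e=\frac1n\sum_{i=1}^n\sum_{j=1}^mW_j\,1\{E_{i,j}=e\}, \tag{2}$$
where $W_j$ is the length of the set of times whose nearest timestamp is $t_j$.

**Assumption 2.3.** We have $m\ge2$, $M\ge M_0$, $\sigma\le\sigma_0$ and $nm\le\exp(c_0/\sigma^2)$, with $n=1$ in statements about a single day.

The positive constants $M_0,\sigma_0,c_0$ are fixed in the proofs and depend only on the map and $(\lambda_f)$. The constants $c$, $C$ and those implicit in $\asymp$ may also depend on $M$.

## 3. Estimation of time spent in entities

### 3.1. Minimax rates

**Theorem 3.1.** *Under Assumptions 2.1–2.3,*
$$R^{\rm day}\asymp\frac1m+\begin{cases}(\sigma^2/m)^{1/3}&\text{if $e$ is regular},\\[2pt]\bigl(\sigma^2\log(2+m\sigma)/m\bigr)^{1/3}&\text{if $e$ is critical},\\[2pt]\sigma&\text{if $e$ is ambiguous}.\end{cases}$$

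**Theorem 3.2.** *Under Assumptions 2.1–2.3, the worst-case mean absolute error of (2) is of order $n^{-1/2}+1/m+\sigma$ for every class of $e$. If $e$ is ambiguous, then*
$$R^{\rm mean}\asymp n^{-1/2}+\frac1m+\sigma .$$
*Otherwise $c(n^{-1/2}+1/m)\le R^{\rm mean}\le C(n^{-1/2}+R^{\rm day})$.*

For an ambiguous entity, no processing of the labels improves the rate of (2). This covers smoothing, removal of short loops, hidden Markov models and pooling across days. For the other entities, the floor is a defect of the estimator and can be removed.

The lower bounds use only trajectories with at most three visits per day, each containing a timestamp. They therefore persist under the detectability and finite-crossing assumptions of Wu, Chen and Dobra (2026a).

### 3.2. Understanding the rates at a door

Consider a single road leaving a straight wall, with all variances equal. The cell of the road is a right-angled sector. Up to an exponentially small error, the road label has probability $\Phi(u_1)\Phi(u_2)$, where $u_1,u_2$ are coordinates along the sides of the cell in units of $\sigma$. This probability equals $1/4$ at the door and exceeds $1/4$ on the road.

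If the road is perpendicular to the wall, the probability is at most $1/4$ throughout the building. The correct threshold is therefore $1/4$, and a majority vote would misassign about the first $0.77\sigma$ of the road.

If the road is tilted, the probability also exceeds $1/4$ in part of the building. With a tilt of $45^\circ$, it is about $0.29$ both on the road at distance $0.16\sigma$ from the door and on the wall at distance $0.75\sigma$. The next result describes the transition as the tilt grows.

**Theorem 3.3.** *Let the map consist of a fixed rectangle and one road of fixed length, leaving the midpoint of a wall at an angle $\theta\in[0,\pi/4]$ to the outward normal. Under Assumptions 2.2 and 2.3, with all constants independent of $\theta$,*
$$R^{\rm day}\asymp\frac1m+\left(\frac{\sigma^2\log(2+m\sigma)}m\right)^{1/3}+\sigma\theta^2 .$$

For large $m\sigma$, the critical rate thus holds for all tilts up to order $\{\log(m\sigma)/(m\sigma)\}^{1/6}$.

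The lost information is cheap to keep. At a junction of two entities, one line through the junction bisects both cells. For a record near such a junction, store the side of this line on which it falls.

**Corollary 3.1.** *Under Assumptions 2.1–2.3, the labels together with this bit estimate $\tau_e(S)$ with worst-case error $O(1/m+(\sigma^2/m)^{1/3})$, whatever the class of $e$. If all $\sigma_f$ are equal, this is also the minimax rate when the full coordinates are observed.*

### 3.3. An estimator that attains the rates

Put $\nu=m\sigma$. If $e$ is ambiguous, or if $\nu$ is below a large constant $\nu_0$, we use (2). Otherwise let $L=1$ for regular $e$ and $L=\log\nu$ for critical $e$, and set
$$h=\sigma(L/\nu)^{1/3},\qquad\rho=Ah/\sigma,$$
where $A$ is a large constant.

For a standard bivariate normal $Z$, let
$$\mathbf p^z(u)=\bigl(\mathsf P\{u+Z\in V_f^z\}\bigr)_{f\in\mathcal E},$$
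with zero entries for entities that do not contain $z$. Let $\mathbf 1_f$ be the point mass at $f$. The *templates* of $f$ are
$$\mathcal Q_f=\{\mathbf 1_f\}\cup\{\mathbf p^z(u):z\in J\cap f,\ u\in K_f^z,\ |u|\ge\rho\}.$$

Let $\hat q(t)$ be the vector of label frequencies among the records with $|t_j-t|\le h$. We assign time $t$ to $e$ if $\hat q(t)$ is strictly closer in $\ell_1$ to $\mathcal Q_e$ than to $\bigcup_{f\ne e}\mathcal Q_f$. The estimator $\tilde\tau_e$ is the total time assigned to $e$. For $T_e$, we average it over days. The templates depend only on the angles of the map and on $\rho$, so the individual variances $\sigma_f^2$ need not be known.

## 4. Conclusion and future research directions

Under our assumptions, the misclassification floor is intrinsic to nearest-entity labels exactly when the entity has a two-entity junction with $\beta'-\beta>2g$. This condition can be checked on the map before any data are collected, and one extra bit per record removes its effect.

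Several restrictions remain. The lower bounds at critical and ambiguous junctions use a brief out-and-back excursion, and we make no claim for classes that forbid such movements. They do not cover methods that consult distances as well as labels, such as the adjusted estimator of Wu, Chen and Dobra (2026a). We have excluded polygons that share a wall. Finally, for regular and critical entities, Theorem 3.2 does not determine how much pooling across days can improve on averaging daily estimates.

# SUPPLEMENTARY MATERIAL

## Appendix A. The label distribution near a junction

Throughout, $\|\cdot\|$ is the $\ell_1$ norm, and $\phi$ and $\Phi$ are the standard normal density and distribution function.

### A.1. Reduction to sectors

Fix $r\in(0,1/8]$ so that, within distance $4r$ of each junction, the map consists only of the sectors at that junction. Within distance $2r$, the labels are then given by the cells.

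Let $q(x)$ be the law of the label when the true location is $x\in f$. The distance from $x$ to the other entities is at least $c\operatorname{dist}(x,J)$. This follows from the positive gaps near junctions and from compactness elsewhere. The label is $f$ whenever the error is less than half that distance, so
$$1-q_f(x)\le\exp\{-c\operatorname{dist}(x,J)^2/\sigma^2\}. \tag{A.1}$$

Define the *ideal law* by $\bar q(x)=\mathbf p^z((x-z)/\sigma_f)$ if $|x-z|\le r$ for a junction $z$, and by $\bar q(x)=\mathbf 1_f$ otherwise. In the first case, the true and ideal labels agree unless the error exceeds $r$. In the second case, (A.1) applies. Hence, for some $c_1>0$,
$$\|q(x)-\bar q(x)\|\le2\epsilon,\qquad\epsilon=e^{-c_1/\sigma^2}. \tag{A.2}$$
We take $c_0=c_1/2$ and $\sigma_0$ small. Then $\epsilon\le1/m$ and $nm\epsilon\le\epsilon^{1/2}\le1/8$.

### A.2. Three sectors determine the location

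The next lemma allows one sector to be non-convex. The convexity in its proof is a Gaussian instance of a property of log-concave densities due to Ball (1988).

**Lemma A.1.** *Let three distinct rays from the origin divide the plane into sectors $V_1,V_2,V_3$. The map $u\mapsto(\mathsf P\{u+Z\in V_i\})_{i\le3}$ is a diffeomorphism from $\mathbb R^2$ onto the open probability simplex.*

*Proof.* Put $H=\phi/\Phi$. This function is convex (Sampford, 1953). Since $H'(t)=-H(t)(t+H(t))$,
$$H(t)-tH'(t)=\frac{H(t)}{\Phi(t)}\int_{-\infty}^t(t-y)^2\phi(y)\,dy>0 .$$
Thus $H(st)/s$ decreases strictly in $s>0$, which gives $H(st)<sH(t)$ for $s>1$.

Let the rays have unit directions $a_1,a_2,a_3$ in counterclockwise order, with $V_i$ between $a_i$ and $a_{i+1}$ (indices modulo 3). Let $a^\perp$ be the rotation of $a$ by $\pi/2$. By the divergence theorem,
$$\partial_\xi\,\mathsf P\{u+Z\in V_i\}=F_i\langle\xi,a_i^\perp\rangle-F_{i+1}\langle\xi,a_{i+1}^\perp\rangle,$$
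where
$$F_i=\frac1{2\pi}\int_0^\infty e^{-|sa_i-u|^2/2}\,ds=\frac{e^{-|u|^2/2}}{2\pi H(\langle u,a_i\rangle)} .$$

Suppose all three derivatives vanish for some $\xi\ne0$. Then $F_i\langle\xi,a_i^\perp\rangle$ does not depend on $i$. Its value is nonzero, since $\xi$ cannot be parallel to three distinct unit vectors. Rotating and rescaling $\xi$ gives a vector $\eta$ with
$$\langle\eta,a_i\rangle=H(\langle u,a_i\rangle)>0,\qquad i=1,2,3.$$
The three directions therefore lie in an open half-plane. After renumbering, the middle one is $a_2=s\{\omega a_1+(1-\omega)a_3\}$ with $s>1$ and $0<\omega<1$. The two properties of $H$ give
$$H(\langle u,a_2\rangle)<s\{\omega H(\langle u,a_1\rangle)+(1-\omega)H(\langle u,a_3\rangle)\}=\langle\eta,a_2\rangle,$$
a contradiction. The map is thus a local diffeomorphism.

The three closed sectors have only the origin in common, so $\max_i\operatorname{dist}(u,V_i)\ge c|u|$. The smallest probability therefore tends to zero as $|u|\to\infty$, and the map is proper. A proper local diffeomorphism is a covering map. Since the open simplex is simply connected, the map is a diffeomorphism. ∎

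### A.3. Junctions of two entities

Let $K$ and $K'$ be the sectors with angles $\beta\le\beta'$. We call the corresponding entities *narrow* and *wide*. The narrow cell $V$ has half-angle $\alpha=\pi/2-(\beta'-\beta)/4$, so it is convex. Let $b$ be its unit bisector, and let $p(u)=\mathsf P\{u+Z\in V\}$.

The angle from $b$ to $K'$ is $\alpha+g/2=\pi/2-\Delta/4$. Together with an integration in polar coordinates, this gives
$$\nabla p(0)=\frac{\sin\alpha}{\sqrt{2\pi}}\,b,\qquad\max_{w\in K',\,|w|=1}\langle b,w\rangle=\sin(\Delta/4). \tag{A.3}$$

For $u\in K$, the convex cone $V$ contains the disc of radius $d=|u|\sin(g/2)$ about $u$. Hence $V-u$ contains $V$ together with a half-strip of width $d$ along the outside of one of its sides. This half-strip has Gaussian measure $(\Phi(d)-1/2)/2$, so
$$p(u)\ge p(0)+c\min(|u|,1),\qquad u\in K. \tag{A.4}$$

The convolution of log-concave functions is log-concave (Prékopa, 1973). Thus $\log p$ lies below its tangent plane at zero, and (A.3) yields
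$$p(w)\le p(0)\exp\{c_2|w|\sin(\Delta/4)\},\qquad w\in K', \tag{A.5}$$
with $c_2=|\nabla p(0)|/p(0)>0$.

### A.4. Separation of entities

**Lemma A.2.** *Let $f\ne f'$ meet at $z$, and let $u\in K_f^z$ and $w\in K_{f'}^z$. Then $\mathbf p_f^z(u)\ge c$, and*
$$\|\mathbf p^z(u)-\mathbf p^z(w)\|\ge\begin{cases}c\min\{\max(|u|,|w|),1\}&\text{if $z$ is regular},\\ c\min\{|u|,|w|,1\}&\text{if $z$ is critical}.\end{cases}$$

*Proof.* Let $g$ be the smallest gap at $z$. The cell $V_f^z$ contains a convex sector of half-angle $g/2$ centered on the direction of $u$. Translation by $u$ maps this sector into itself, so $\mathbf p_f^z(u)\ge g/(2\pi)$. The cell also contains the disc of radius $|u|\sin(g/2)$ about $u$. Choose $R$ so that $\mathbf p_f^z(u)\ge1-g/(4\pi)$ whenever $|u|>R$, for every $f\ni z$.

For a junction of two entities, the separation follows from (A.4) and (A.5).

Suppose there are at least three entities. If $|u|>R$, the two vectors differ by at least $g/(4\pi)$ in coordinate $f'$. The case $|w|>R$ is symmetric. If $|u|,|w|\le R$, merge consecutive cells until three remain. The inverse of the map in Lemma A.1 is Lipschitz on compact convex subsets of the open simplex. Therefore
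$$\|\mathbf p^z(u)-\mathbf p^z(w)\|\ge c|u-w|\ge c'\max(|u|,|w|),$$
where the last step uses the positive gaps. ∎

## Appendix B. Proof of the upper bounds in Theorems 3.1 and 3.2

Fix $S\in\mathcal S_M$ and put $D(t)=\operatorname{dist}(S(t),J)/\sigma$. By (1) and the layer-cake formula, every nonincreasing $G\ge0$ satisfies
$$\int_0^1G(D(t))\,dt\le M\sigma\int_0^\infty G(s)\,ds. \tag{B.1}$$
Each estimator assigns every time $t$ either to $e$ or to its complement. Its expected error on one day is at most the integral over $t$ of the probability of a wrong assignment. Note also that a continuous path in $E$ changes entity only at a junction.

**Part (I): the weighted estimator.** Estimator (2) assigns to $t$ the label at the nearest timestamp, which is within $1/m$ of $t$. If $\sigma D(t)\ge2/m$, the location at that timestamp lies in the same entity as $S(t)$, at distance at least $\sigma D(t)/2$ from $J$. By (A.1), the assignment is wrong with probability at most $e^{-cD(t)^2}$. Then (1) and (B.1) bound the daily error by $C(1/m+\sigma)$. This settles the ambiguous case, and also the case $\nu\le\nu_0$.

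**Part (II): separation of templates.** Let $e$ be regular or critical, and take $\nu_0$ large enough, given $A$, that $\rho\le1$ and $mh\ge2$. Each window then holds at least $mh/2$ records.

Fix $t$ with $D=D(t)\ge\rho$, and let $x=S(t)\in f$. Since $\sigma_f\le\sigma$, we have $\bar q(x)\in\mathcal Q_f$. Call $f'$ *opposite* if exactly one of $f,f'$ equals $e$. We claim that every template of an opposite entity $f'$ is at distance at least $c\Gamma$ from $\bar q(x)$, where
$$\Gamma=\min(D,1)\ \text{ for regular }e,\qquad\Gamma=\rho\ \text{ for critical }e .$$

If the two vectors come from the same junction, that junction lies on $e$, and Lemma A.2 applies. Otherwise, since $f$ and $f'$ share at most one point, one vector gives no mass to the other's entity. Each gives mass at least $c$ to its own entity, so their distance is at least $c$. The constant in the claim does not depend on $A$.

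**Part (III): wrong assignments.** Take $A\ge2$. All locations in the window at $t$ lie in $f$, within $h$ of $x$, and at distance at least $\sigma D/2$ from $J$. Shifting the mean of the Gaussian error by $h$ changes its law by $O(h/\sigma)$ in total variation. With (A.2) and $\epsilon\le1/m\le h/\sigma$, we obtain
$$\|\mathsf E\hat q(t)-\bar q(x)\|\le Ch/\sigma\le C\Gamma/A .$$
A wrong assignment requires $\|\hat q(t)-\bar q(x)\|\ge c\Gamma/2$. For large $A$, Hoeffding's inequality bounds its probability by $C\exp(-c\,mh\Gamma^2)$.

The template $\mathbf 1_f$ is at distance at least $c$ from all opposite templates. A wrong assignment therefore also requires $1-\hat q_f(t)\ge c'$. By (A.1) and Markov's inequality, this has probability at most $Ce^{-cD^2}$. Taking the geometric mean of the two bounds and applying (B.1),
$$\mathsf E|\tilde\tau_e-\tau_e(S)|\le M\sigma\rho+C\sigma\int_0^\infty\exp\{-c\,mh\Gamma^2-cD^2\}\,dD. \tag{B.2}$$

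The first term is $MAh$. For regular $e$, the second is at most $C\sigma(mh)^{-1/2}=Ch$. For critical $e$, we have $mh\rho^2=A^2\log\nu$, so for large $A$ the second term is at most $C\sigma/\nu=C/m$. This proves the upper bounds in Theorem 3.1.

**Part (IV): several days.** Averaging daily estimates adds at most
$$\mathsf E\Bigl|\frac1n\sum_i\tau_e(S_i)-T_e\Bigr|\le n^{-1/2}$$
to the daily error. This gives the upper bounds in Theorem 3.2, once the lower bounds below identify the order of $R^{\rm day}$. ∎

## Appendix C. Proof of the lower bounds in Theorems 3.1 and 3.2

We use Le Cam's inequality. Suppose two hypotheses, possibly mixtures, have target values that differ by $d$, and their data laws are within $1/2$ in total variation. Then the minimax risk is at least $d/4$. By (A.2) and $nm\epsilon\le1/8$, it suffices that the laws of the *ideal* labels be within $1/4$. This holds if their $\chi^2$ divergence is at most $1/4$.

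Every path below stays within $r$ of one junction $z\in e$. It consists of at most six straight pieces, traversed at speeds in $[c_*,1]$, and of rests at distance $r$ from $z$. Here $c_*>0$ depends only on the map and $(\lambda_f)$. Such a path satisfies (1) with $M_0=12/c_*+1/r$.

**Part (I): the term $1/m$.** Take unit vectors $a\in K_e^z$ and $a'\in K_f^z$ with $f\ne e$. Represent a signed distance $y$ by the point $z+ya$ if $y\ge0$, and by $z+|y|a'$ otherwise. Let $t_*$ be the midpoint between two consecutive timestamps, chosen closest to $1/2$. For $0<h\le r$, put
$$y_0(t)=\max\{-r,\min(r,(t-t_*)/2)\},\qquad y_1(t)=y_0(t)+\tfrac14(h-|t-t_*|)_+ .$$
These paths enter $e$ at times $t_*$ and $t_*-h/3$.

For $h=\min\{r,1/(2m+2)\}$, they agree at every timestamp. Thus both risks are at least $c/m$. When $\nu\le\nu_0$, every rate in Theorem 3.1 is of order $1/m$, so Parts (II)–(IV) may assume that $\nu$ is large.

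**Part (II): the regular rate.** Use the same pair with $h=\kappa\sigma\nu^{-1/3}$, where $\kappa$ is a small constant. The paths differ at no more than $Cmh$ timestamps. At each of these, both ideal laws are within $Ch/\sigma$ of $\mathbf p^z(0)$, whose entries for the entities at $z$ are positive. Hence
$$1+\chi^2\le\exp(Cmh^3/\sigma^2)=\exp(C\kappa^3).$$
For small $\kappa$, this gives $R^{\rm day}\ge c(\sigma^2/m)^{1/3}$.

**Part (III): the critical rate.** Let $z$ be a junction of two entities, with unit vectors $a\in K$ and $a'\in K'$ such that
$$|\langle b,a'\rangle|\le\nu^{-1/7}. \tag{C.1}$$
By (A.3), a critical junction has such an $a'$, with inner product zero. The weaker condition (C.1) is needed for Theorem 3.3. Put
$$\ell=\sigma\nu^{-1/4},\qquad h=\sigma(\kappa\log\nu/\nu)^{1/3},\qquad N=\lfloor\ell/h\rfloor .$$

The null path is $S_0(t)=z+\min\{|t-1/2|/2,r\}\,a'$. For $k=1,\dots,N$, let $I_k=[1/2+(k-1)h,\,1/2+kh)$, and define $S_k$ as follows.

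- Outside the window $|t-1/2|\le4\ell$, it equals $S_0$.
- On $I_k$, it leaves $z$ along $a$ and returns, at speed $1/2$.
- On the two remaining intervals, it moves linearly along the ray $a'$. The speeds there lie in $[2/5,2/3]$.

The null path spends no time in the narrow entity, and each $S_k$ spends time $h$ there.

Let $\pi_{k,j}$ be the ideal probability of the narrow label at $t_j$ under $S_k$, and let $\delta_{k,j}=\pi_{k,j}-\pi_{0,j}$. These differences vanish outside the window. Inside it, $\pi_{0,j}\in[c,1-c]$. By (A.3) and (C.1), $|p(sa')-p(0)|\le C(\nu^{-1/7}s+s^2)$. Since $s\le C\nu^{-1/4}$ in the window,
$$|\delta_{k,j}|\le C\nu^{-11/28}+C(h/\sigma)\,1\{t_j\in I_k\}.$$
The window holds at most $C\nu^{3/4}$ timestamps, and each $I_k$ holds at most $Cmh$. It follows that
$$\sum_j|\delta_{k,j}\delta_{l,j}|\le C\nu^{-1/28}+C\nu^{-5/84}(\log\nu)^{2/3}+C\kappa\log\nu\cdot1\{k=l\}.$$

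Let $\Lambda_k$ be the likelihood ratio of $S_k$ to $S_0$. Independence gives
$$\mathsf E_0\Lambda_k\Lambda_l=\prod_j\left(1+\frac{\delta_{k,j}\delta_{l,j}}{\pi_{0,j}(1-\pi_{0,j})}\right)\le\exp\Bigl(C\sum_j|\delta_{k,j}\delta_{l,j}|\Bigr).$$
For the uniform mixture of $S_1,\dots,S_N$, we therefore have
$$1+\chi^2\le e^{o(1)}\bigl(1+\nu^{C\kappa}/N\bigr)\qquad\text{as }\nu\to\infty .$$
Now $N\asymp\nu^{1/12}(\log\nu)^{-1/3}$. Choosing $C\kappa<1/12$ makes the divergence tend to zero, so $R^{\rm day}\ge h/4$.

**Part (IV): the floor.** Let $z$ be ambiguous, with narrow entity $f$ and wide entity $f'$. Any unit vector $a\in K$ has $\langle b,a\rangle>0$. By (A.3), some unit vector $a'\in K'$ also has $\langle b,a'\rangle>0$.

The smooth functions $s\mapsto p(sa)$ and $s\mapsto p(sa')$ thus have the same value and positive derivatives at zero. By the inverse function theorem, there is a smooth $\psi$ on some interval $[0,s_0]$ with
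$$\psi(0)=0,\qquad c\le\psi'\le C,\qquad p(\psi(s)a')=p(sa).$$

Let $d=s_0\sigma/\kappa$ and $s(t)=\kappa(d-|t-1/2|)/\sigma$. For $|t-1/2|\le d$, define
$$S_1(t)=z+\sigma_fs(t)\,a,\qquad S_0(t)=z+\sigma_{f'}\psi(s(t))\,a'.$$
At other times, both paths equal $z+\min\{|t-1/2|-d,r\}\,a'$. For small $\kappa$, both respect the speed limit.

Their ideal label laws coincide at every time, while their times in $e$ differ by $2d$. Repeating either path on every day shows that both $R^{\rm day}$ and $R^{\rm mean}$ are at least $d/2=c\sigma$.

**Part (V): the term $n^{-1/2}$.** With $a,a'$ as in Part (I), let the individual rest all day at $z+ra$ with probability $1/2\pm\kappa n^{-1/2}$, and at $z+ra'$ otherwise. Even if the paths are revealed, the two hypotheses have $\chi^2$ divergence $O(\kappa^2)$. Thus $R^{\rm mean}\ge cn^{-1/2}$.

**Part (VI): the weighted estimator.** Parts (I) and (V) apply to (2). For the remaining term, take $S(t)=z+\min\{|t-1/2|,r\}\,a$ with $a\in K_e^z$, so that $\tau_e(S)=1$. For large $\nu$, at least $c\nu$ timestamps have $|S(t_j)-z|\le\sigma$. Each has weight at least $1/(m+1)$ and is mislabeled with probability at least $c$. The bias of (2) is therefore at least $c\sigma$ in absolute value.

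Finally, the excursions in Parts (III) and (IV) last longer than $2/m$ when $\nu$ is large. Every visit used above thus contains a timestamp. ∎

## Appendix D. Proofs of Theorem 3.3 and Corollary 3.1

### D.1. Proof of Theorem 3.3

Both gaps are at least $\pi/4$, so $r$ and the constants in (A.1), (A.2) and (A.4) can be chosen independently of $\theta$. Here $\Delta=2\theta$, the sector $K'$ is a half-plane containing $-b$, and $p(u)=\Phi(u_1)\Phi(u_2)$. The road direction $a$ makes the angle $\theta/2$ with $b$. One wall direction $a'$ satisfies $\langle b,a'\rangle=\sin(\theta/2)$.

**Upper bound.** Since $(\log\Phi)''\le-c$ on $[-1,1]$, equation (A.3) gives
$$\log p(w)-\log p(0)\le C\theta|w|-c|w|^2,\qquad w\in K',\ |w|\le1 .$$
For $\theta$ below a small constant $\theta_0$, the right side is negative at $|w|=1$. By concavity, $p(w)<p(0)$ for all $w\in K'$ with $|w|\ge1$. Hence $p(w)\le p(0)+C\theta^2$ throughout $K'$.

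Use the estimator for a critical entity, but with $\rho=A(h/\sigma+\theta^2)$. Choose $A$ large, and then choose $\theta_0$ and $\nu_0$ so that $\rho\le1$. By (A.4), $p(u)-p(w)\ge c\rho$ whenever $u\in K$, $|u|\ge\rho$ and $w\in K'$. The claim in Part (II) of Appendix B therefore holds with $\Gamma=\rho$, and (B.2) gives the bound $C(1/m+h+\sigma\theta^2)$. If $\theta>\theta_0$ or $\nu\le\nu_0$, the bound $C(1/m+\sigma)$ for (2) suffices.

**Lower bound.** Part (I) of Appendix C gives $c/m$. We next prove the bound $c\sigma\theta^2$ for $\theta>0$.

For a small constant $\kappa$, put $y=-\kappa\theta b$ and $w=\kappa^2\theta a'$. Taylor's theorem gives
$$p(w)-p(0)=|\nabla p(0)|\,\kappa^2\theta\sin(\theta/2)+O(\kappa^4\theta^2)\asymp\theta^2 .$$
On a fixed small disc about zero, the derivatives of $p$ in the directions $b$, $a$ and $(w-y)/|w-y|$ lie in $[c,C]$. Consider two routes from $y$ in this disc.

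- The first goes straight to $w$ and stays in $K'$.
- The second goes to the origin and then along $a$ until $p$ reaches $p(w)$.

Along each route, $p$ increases from $p(y)$ to $p(w)$ at a rate in $[c,C]$. Traverse each route out and back so that $p$ equals $p(w)-\kappa'|t-1/2|/\sigma$ at time $t$, with $\kappa'$ a small constant. Place a point $u\in K_f^z$ at the location $z+\sigma_fu$. Before and after, let the two paths move together at unit speed along the ray $-b$, resting at distance $r$ from $z$.

Both paths have the form required in Appendix C, with $c_*$ independent of $\theta$. Their ideal label laws coincide at all times. Their road times differ by $2\sigma\{p(w)-p(0)\}/\kappa'\asymp\sigma\theta^2$, so $R^{\rm day}\ge c\sigma\theta^2$. We need this pair only when its excursion lasts longer than $1/m$, since otherwise Part (I) already gives the bound.

It remains to obtain the logarithmic term for large $\nu$. If $\theta\le\nu^{-1/7}$, then (C.1) holds and Part (III) of Appendix C applies. If $\theta>\nu^{-1/7}$, then $\sigma\theta^2\ge c\sigma(\log\nu/\nu)^{1/3}$. ∎

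### D.2. Proof of Corollary 3.1

Call the pair of label and bit a *symbol*. The bit is recorded within distance $2r$ of a two-entity junction and is zero elsewhere. Near every junction, the symbols divide the plane into at least three sectors.

Let $\mathbf p^z$ now denote the ideal law of the symbol. The proof of Lemma A.2 for three or more cells applies unchanged, with the coordinate of an entity meaning the total mass of its symbols. The regular separation bound therefore holds at every junction.

In $\mathcal Q_f$, replace $\mathbf 1_f$ by the set of all laws on symbols with label $f$. For $x\in f$ farther than $r$ from $J$, let $\bar q(x)$ be the law of the symbol conditional on the label being $f$. Then (A.2) still holds. The distance from $\hat q(t)$ to the new set is $2(1-\hat q_f(t))$, and that set is at distance at least $c$ from all opposite templates. Parts (II) and (III) of Appendix B thus apply with $L=1$ and give the upper bound. For $\nu\le\nu_0$, estimator (2) suffices.

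Now suppose that the variances are equal and the coordinates are observed. The pair in Part (I) of Appendix C still gives identical data. The pair in Part (II) has Kullback–Leibler divergence at most $Cmh^3/\sigma^2=C\kappa^3$. Pinsker's inequality and Le Cam's inequality give the matching lower bound. ∎
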